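# THE LEARNING RATE OF COIN BETTING: PARAMETER-FREE LAYERS PAY THE LOGARITHM ONCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

KT-Delta is a sequence layer that replaces the delta rule's step-size gate with the wealth of a Krichevsky–Trofimov (KT) bettor. Its regret bound does not say which step size results. We determine it. On streams whose local statistics converge, with a unique best map $U\ne0$, the state converges to $U$ and the step size is asymptotic to
$$\|U\|\sqrt{\frac{1-\sigma_\parallel^2}{(1+\sigma^2)\,t}},$$
where $\sigma^2$ is the gradient variance at $U$ and $\sigma_\parallel^2$ is its part along $U$. The initial wealth and the logarithmic factor both disappear. On Markov streams with $U=0$ the step size is at most $t^{-1+o(1)}$. We find its exact exponent, and a threshold below which the layer becomes rescaled linear attention.

The same mechanism sharpens the worst-case theory of parameter-free learning. A KT bettor whose stakes are multiplied by $\sqrt2-1$ has regret at most $(1+\sqrt2+o(1))D\sqrt t$ in root mean square over time scales, on every stream and for every comparator radius $D$. No learner with $O(\sqrt t)$ regret against the zero map achieves a smaller constant for all $D$.

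## 1 INTRODUCTION

What is the learning rate of an algorithm that has none? Coin betting (Orabona & Pál, 2016) learns without a step-size parameter, and Anonymous (2027) turn it into a sequence layer. Their KT-Delta writes its error along the current key, as DeltaNet does, with a coefficient set by a gambler's wealth. Its guarantee is $O(D\sqrt{T\log T})$ regret for every radius $D$, and the logarithm is presented as the cost of not knowing $D$.

That guarantee comes from a lower bound on the wealth, so it leaves a basic question open: **which step size does the wealth choose?** The answer lies in a term that the usual analysis discards. This term acts as a slow feedback loop that estimates the comparator norm. Keeping it gives three results (Table 1).

- **A step-size law** (§3.1). We prove last-iterate convergence of KT betting and identify its limiting schedule, constant included. The theorem is deterministic and allows nonsmooth convex losses.
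- **A collapse to linear attention** (§3.2). If associations average to zero, the step size is at most $t^{-1+o(1)}$, however predictable the stream is locally. An explicit covariance criterion gives a regime in which only the Hebbian write survives.
- **The exact average price of being parameter-free** (§4). An adversary can force the logarithm at a horizon of its choice. Against a damped bettor it cannot do so at more than a vanishing fraction of time scales. Averaged over scales, the minimax constant is $1+\sqrt2$.

Table 1: **The step size that the wealth selects.** The exponent $\lambda$ is defined in Theorem 3.3.

| Stream | Wealth | Step size | Behavior |
|---|---|---|---|
| Steady, $U\neq0$ | $\Theta(\sqrt t)$ | $\Theta(t^{-1/2})$, exact constant | state converges to $U$ |
| Markov, $U=0$, $\lambda\ge0$ | $t^{o(1)}$ | $t^{-1+o(1)}$ | stops tracking |
| Markov, $U=0$, $\lambda<0$ | $t^{\lambda+o(1)}$ | $t^{-1+\lambda+o(1)}$ | rescaled linear attention |

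## 2 COIN BETTING AS RADIUS ESTIMATION

**Setting.** States lie in a finite-dimensional Euclidean space, and matrices carry the Frobenius norm. In round $t$ the learner plays $S_t$, suffers a convex loss $f_t(S_t)$, and receives $g_t\in\partial f_t(S_t)$ with $\|g_t\|\le1$. For $\kappa\in(0,1]$, the bettor $\mathrm{KT}_\kappa$ starts from $\Theta_0=0$, $w_0=\varepsilon>0$ and computes
$$S_t=\kappa\frac{w_{t-1}}t\,\Theta_{t-1},\qquad \Theta_t=\Theta_{t-1}-g_t,\qquad w_t=w_{t-1}-\langle g_t,S_t\rangle. \tag{1}$$
Its *step size* is $\eta_t=\kappa w_t/(t+1)$, because $S_{t+1}=(\eta_t/\eta_{t-1})S_t-\eta_tg_t$. Running $\mathrm{KT}_\kappa$ on $f_t$ is the same as running $\mathrm{KT}_1$ on $S\mapsto f_t(\sqrt\kappa S)$ and multiplying the plays by $\sqrt\kappa$.

KT-Delta is $\mathrm{KT}_1$ on $f_t(S)=H(\alpha_t(Sk_t-v_t))/\alpha_t$. Here $k_t$ is a unit key, $v_t$ is a value, $H$ is the Huber loss with threshold one, and $\alpha_t\in[0,1]$ is an input filter. The loss is zero when $\alpha_t=0$.

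Let $R_t(D)$ be the regret after $t$ rounds against the best fixed state of norm at most $D$. For every $U$, convexity gives
$$\sum_{s\le t}\big(f_s(S_s)-f_s(U)\big)\le\sum_{s\le t}\langle g_s,S_s-U\rangle=\langle U,\Theta_t\rangle-w_t+\varepsilon. \tag{2}$$
For $\kappa=1$, Orabona & Pál (2016, Cor. 5) bound the right side by
$$\|U\|\sqrt{t\log(1+24t^2\|U\|^2/\varepsilon^2)}+\varepsilon. \tag{3}$$

Our starting point is an identity for the wealth. The damped bettor and the summation by parts behind the identity appear in Kumon & Takemura (2008). All proofs are in Appendix A.

**Lemma 2.1** (Wealth identity). *Put $x_t=-\kappa\langle g_t,\Theta_{t-1}\rangle/t$ and $\psi(x)=2(x-\log(1+x))$. Then*
$$2\log\frac{w_T}\varepsilon=\frac{\kappa\|\Theta_T\|^2}{T+1}+\sum_{t\le T}\Big(\frac{\kappa\|\Theta_t\|^2}{t(t+1)}-\psi(x_t)-\frac{\kappa\|g_t\|^2}t\Big). \tag{4}$$

The first term is the familiar potential. The sum records how large $\Theta$ has been in the past. To see its effect, take $\kappa=1$ and define
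$$\theta_t=\frac{\Theta_{t-1}}{\sqrt t},\qquad a_t=\|\theta_t\|^2,\qquad \nu_t=\frac{w_{t-1}}{\sqrt t},\qquad r_t=\nu_te^{-a_t/2}.$$
Then $S_t=\nu_t\theta_t=r_te^{a_t/2}\theta_t$. We call $r_t$ the *radius*.

**Proposition 2.2** (Radius dynamics). *Let $\kappa=1$, $f_t\ge0$ and $f_t(0)\le b$. Then $w_t\le\varepsilon+bt$, $a_t=O(\log t)$, and*
$$2\log\frac{r_{t+1}}{r_t}=\frac{a_t-\langle\theta_t,g_t\rangle^2-\|g_t\|^2-1}t+O(t^{-4/3}). \tag{5}$$

If the radius is too small, fitting the data requires a large $a_t$, and (5) pushes the radius up. If it is too large, $a_t$ is small and the radius falls. The proposition also shows that, with bounded values, the exponential wealth growth mentioned by Anonymous (2027, App. C.5) can only be transient.

## 3 THE STEP-SIZE LAW

In this section $\kappa=1$ and $f_t=f(\cdot\,;z_t)$, with $z_t$ in a compact metric space. The function $f\ge0$ is jointly continuous, and it is convex and 1-Lipschitz in the state. KT-Delta with bounded values is of this form.

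### 3.1 STREAMS WITH A LASTING ASSOCIATION

**Definition 3.1** (Steady stream). *A stream is* steady with law $P$ *if the empirical distribution of the $\lceil t^{1/4}\rceil$ consecutive items starting at $z_t$ converges weakly to $P$ as $t\to\infty$.*

This is a property of an individual sequence. Periodic streams have it. So, almost surely, do i.i.d. streams and functions of uniformly ergodic Markov chains (§A.3). Write $F=\mathbb E_Pf(\cdot\,;z)$.

**Theorem 3.2** (The learned step size). *Let the stream be steady and let $F$ have a unique minimizer $U$.*

(a) *If $U=0$, then $S_t\to0$ and $\sqrt t\,\eta_t\to0$.*

(b) *Let $U\ne0$, and let $f(\cdot\,;z)$ be differentiable at $U$ for $P$-almost every $z$. Put*
$$\sigma^2=\mathbb E_P\|\nabla f(U;z)\|^2,\qquad \sigma_\parallel^2=\mathbb E_P\big\langle\nabla f(U;z),U/\|U\|\big\rangle^2,$$
*and suppose $\sigma_\parallel^2<1$. Then, for every $\varepsilon>0$,*
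$$S_t\to U,\qquad \sqrt t\,\eta_t\to\|U\|\sqrt{\frac{1-\sigma_\parallel^2}{1+\sigma^2}},$$
*and for every $D\ge\|U\|$,*
$$\limsup_{T\to\infty}\frac{R_T(D)}{\sqrt T}\le\frac{\|U\|\,(\sigma^2+\sigma_\parallel^2)}{\sqrt{(1+\sigma^2)(1-\sigma_\parallel^2)}}. \tag{6}$$

(c) *Suppose also that the stream is i.i.d. and that $F$ is $C^2$ near $U$ with positive definite Hessian. Then the regret against $U$, divided by $\sqrt T$, converges almost surely to half the right side of (6).*

For KT-Delta the differentiability condition always holds. So does $\sigma_\parallel^2<1$ when keys have dimension at least two, since equality would make almost all keys parallel and the minimizer non-unique.

The bettor thus recovers the classical schedule $D/(G\sqrt t)$ with $D=\|U\|$ and $G^2=(1+\sigma^2)/(1-\sigma_\parallel^2)$. Curvature and temporal correlation play no part in the limit.

### 3.2 STREAMS WHOSE ASSOCIATIONS AVERAGE TO ZERO

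Associations that are useful in context need not persist across the whole stream, so the case $U=0$ deserves a finer answer. A Markov chain is *uniformly ergodic* if it approaches its stationary law geometrically fast in total variation, uniformly in the starting state.

**Theorem 3.3** (Exponent and collapse). *Run KT-Delta with $\alpha_t=1$, where $(k_t,v_t)$ is a function of a uniformly ergodic chain and $\|v_t\|\le Y<1$. Under the stationary law, assume $\mathbb E\,vk^\top=0$, $\mathbb E\,kk^\top\succ0$ and $\mathbb E\|v\|^2>0$. Let $\Sigma$ be the covariance operator of $vk^\top$, let $\Omega=\lim_T T^{-1}\mathrm{Cov}(\sum_{t\le T}v_tk_t^\top)$, and put*
$$\lambda=\tfrac12\big(\operatorname{tr}\Omega-\operatorname{tr}\Sigma-\operatorname{tr}\Sigma\Omega\big).$$
*Then, almost surely,*
$$\eta_t=t^{-1+\min(\lambda,0)+o(1)}.$$
*If $\lambda<0$, then also*
$$\frac{S_{t+1}}{\eta_t}=\sum_{s\le t}v_sk_s^\top+O\big(t^{1/2+\lambda+o(1)}\big).$$

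For i.i.d. streams, $\Omega=\Sigma$ and $\lambda=-\frac12\operatorname{tr}\Sigma^2<0$. The Hebbian sum has typical size $\sqrt t$, so the error-correcting part of the write is of lower order.

**Remark 3.4** (Predictability does not preserve the step size). Let each round repeat the previous pair with probability $1-1/n$, and otherwise draw a fresh pair from a law as above. KT-Delta's average loss tends to $\frac12\mathbb E\|v\|^2$, the loss of predicting zero.

Unit-step DeltaNet is exact on repeats. Its squared state norm changes by $\|v_t\|^2-\|\hat v_t\|^2$ per round, so $\sum\|\hat v_t\|^2\le\sum\|v_t\|^2$ over the fresh rounds. Its limiting average loss is therefore at most $2Y^2/n$. On these streams betting does not recover what a constant gate achieves.

## 4 THE PRICE OF BEING PARAMETER-FREE

Theorem 3.2 removes the logarithm on steady streams. On arbitrary streams it cannot be removed at every horizon (Streeter & McMahan, 2012). It can be removed on average.

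**Definition 4.1** (Scale-averaged regret). *For $T\ge3$,*
$$\bar R_T(D)^2=\frac1{\log T}\sum_{t\le T}\frac1t\Big(\frac{R_t(D)_+}{\sqrt t}\Big)^2.$$

Each doubling of the context receives asymptotically equal weight. Taking the positive part prevents gains at one time from cancelling regret at another. Bound (3) gives only $\bar R_T(D)=O(D\sqrt{\log T})$.

### 4.1 UPPER BOUND: THE LOGARITHM IS PAID ONCE

**Theorem 4.2** (One budget for all horizons). *Let $\kappa\le9/16$. There is a constant $C_\kappa$ such that, in every dimension, on every stream, and for all $D>0$ and $T\ge3$, $\mathrm{KT}_\kappa$ satisfies*
$$\sum_{t\le T}\frac{(R_t(D)-\varepsilon)_+^2}{t^2}\le D^2\Big[\frac{1+\kappa}{\kappa(1-\kappa)}\log T+C_\kappa\Big(\log\log T+\log_+\frac D\varepsilon\Big)\Big].$$
*For $\kappa=\sqrt2-1$ this gives $\bar R_T(D)\le(1+\sqrt2+o(1))D$, uniformly over streams.*

The damped bettor keeps $R_t(0)\le\varepsilon$, and it keeps (3) with $\|U\|$ replaced by $\|U\|/\sqrt\kappa$. The theorem also covers unmodified KT-Delta whenever its filtered residuals have norm at most $G\le3/4$. Rescaling then gives the constant $\sqrt{(1+G^2)/(1-G^2)}$.

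Some damping is needed. Take $\kappa=1$ and scalar linear losses with slopes $\pm1$, chosen to keep $\Theta_t=\sqrt{t\log t}+O(1)$. Then (4) gives $w_t=O(\varepsilon)$, so $R_t(D)\sim D\sqrt{t\log t}$ at all large $t$.

### 4.2 LOWER BOUND: THE CONSTANT IS OPTIMAL

**Theorem 4.3** (Optimality of $1+\sqrt2$). *For every $C<1+\sqrt2$ there are $D_0$ and $T_0$ with the following property. Suppose a deterministic learner satisfies $R_t(0)\le K\sqrt t$ for all $t$ on all streams. Then, for every $D\ge D_0K$ and $T\ge T_0$, some one-dimensional stream forces*
$$\bar R_T(D)\ge CD.$$
*This holds both for linear losses and for Huber regression with unit keys. If the learner satisfies $R_t(0)\le\varepsilon$, the conclusion holds for every $D>0$ once $T$ is large enough.*

A learner that knows $D$ can keep $R_t(D)\le\sqrt2\,D\sqrt t$ by dual averaging. Ignorance of $D$ therefore has a strictly positive cost, and that cost is a constant factor.

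The hard stream is a sequence of signs with conditional mean $\kappa\Theta_{t-1}/t$, a version of the elephant random walk (Schütz & Trimper, 2004). Against it, $\mathrm{KT}_\kappa$ is the log-optimal bettor of Kelly (1956). The walk has variance about $t/(1-2\kappa)$, and wealth grows with exponent at most $\kappa^2/(2(1-2\kappa))$. This exponent reaches $1/2$ at $\kappa=\sqrt2-1$, where the walk's standard deviation is asymptotically $(1+\sqrt2)\sqrt t$.

## 5 RELATED WORK

**Parameter-free online learning.** The logarithmic price at a given horizon was established by Streeter & McMahan (2012) and McMahan & Orabona (2014). If regret $K\sqrt T$ against zero is allowed, the price becomes $\sqrt{\log(D/K)}$, with the sharp leading constant found by Zhang et al. (2022). Zhang & Ramdas (2026) refine tradeoffs of this kind by Stein's method. Substituting these logarithmic rates into Definition 4.1 leaves a factor that is unbounded in $T$ or in $D$. We know of no earlier constant-factor bound or matching lower bound for this average.

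**Learned step sizes.** D-Adaptation (Defazio & Mishchenko, 2023) and DoG (Ivgi et al., 2023) estimate the distance to a solution explicitly. The former attains a logarithm-free asymptotic rate on deterministic problems. Proposition 2.2 shows that KT already contains such an estimator. Orabona & Pál (2021) prove almost-sure convergence for a different parameter-free method, which rescales gradients by a prescribed schedule. Theorem 3.2 concerns the original recursion.

**Betting and stochastic approximation.** Kumon & Takemura (2008) use damped betting to obtain a $\sqrt{\log t/t}$ rate in the game-theoretic strong law. Agrawal & Ramdas (2026) separate worst-case from almost-sure behavior for a different quantity, regret in log-wealth. Our window arguments follow Kushner & Clark (1978), and our use of the Poisson equation follows Benveniste et al. (1990).

**Test-time-learning layers.** KT-Delta and the regret view of sequence layers are due to Anonymous (2027). Liu et al. (2026) rewrite test-time training algebraically as linear attention. Theorem 3.3 describes a dynamical reduction to linear attention on the original keys and values.

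## 6 OUTLOOK

The wealth recursion learns the norm of a lasting association, but on the streams of §3 it never selects the constant step size that tracking needs. Those results are asymptotic, and we have not measured how closely trained layers follow them at practical context lengths. Finite-time rates for Theorem 3.2 remain open, as does the optimal constant when Definition 4.1 uses a moment other than the second.

## A PROOFS

We use the martingale strong law in the following form. A square-integrable martingale with predictable quadratic variation $V_T$ is almost surely $o(V_T)+O(1)$.

### A.1 PROOFS OF LEMMA 2.1 AND PROPOSITION 2.2

We have $w_t=w_{t-1}(1+x_t)$ with $|x_t|<1$, so the wealth is positive. Also
$$2x_t=\frac\kappa t\big(\|\Theta_t\|^2-\|\Theta_{t-1}\|^2-\|g_t\|^2\big).$$
Summing $2\log(1+x_t)=2x_t-\psi(x_t)$ by parts gives (4).

For the proposition, convexity gives $w_t-w_{t-1}\le f_t(0)-f_t(S_t)\le b$. Apply (2) and (3) with $U$ of norm $t$ and parallel to $\Theta_t$. This yields
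$$\|\Theta_t\|\le w_t/t+\sqrt{t\log(1+24t^4/\varepsilon^2)},$$
so $a_t=O(\log t)$. Taking differences in (4),
$$2\log\frac{r_{t+1}}{r_t}=\frac{a_{t+1}-\|g_t\|^2}t-\psi(x_t)-\log\Big(1+\frac1t\Big).$$
Now $x_t=-\langle\theta_t,g_t\rangle/\sqrt t$, $\psi(x)=x^2+O(|x|^3)$ near zero, and $a_{t+1}-a_t=O(\sqrt{\log t/t})$. This proves (5). □

### A.2 PROOF OF THEOREM 3.2

The *window* at $t$ consists of the $m=\lceil t^{1/4}\rceil$ rounds starting at $t$. Let $F_t$ be the average of their losses. By steadiness and the Lipschitz bound, $F_t\to F$ uniformly on bounded sets. We tile time by consecutive windows, and note that $\sum m/\sqrt t=\infty$ over the tiling.

For $t\le s\le t+m$, Proposition 2.2 shows that $\|\theta_s-\theta_t\|$, $|a_s-a_t|$ and $|\log(\nu_s/\nu_t)|$ are all $O(t^{-1/4}\sqrt{\log t})$. Together with (5), this gives
$$\|S_s-S_t\|=o(\nu_t),\qquad |\log(r_s/r_t)|=O(m\log t/t)=o(m/\sqrt t). \tag{7}$$

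*Step 1: the state is bounded.* A convex function on a finite-dimensional space with a unique minimizer tends to infinity. So there is $\rho>0$ with $\min_{\|S\|=\rho}F(S)>F(0)$. By convexity there is then $c>0$ such that, for large $t$,
$$F_t(S)-F_t(0)\ge2c\|S\|\qquad\text{whenever }\|S\|\ge\rho.$$

Put $\phi_t=\min(4a_t,\|S_t\|/\rho)$. Suppose $t$ is large and $\phi_t\ge1$. Then $\nu_t\le2\|S_t\|$, and (7) gives
$$w_{t+m-1}-w_{t-1}\le\sum_{s=t}^{t+m-1}\big(f_s(0)-f_s(S_s)\big)\le-cm\|S_t\|.$$
Dividing by $w_{t-1}=\sqrt t\,\nu_t$ shows that $\log\nu$ drops by at least $cm/(2\sqrt t)$ across the window. Since $a=2\log(\nu/r)$, (7) shows that $a$ drops by at least as much. Hence $\|S\|=\nu\sqrt a$ and $\phi$ also decrease. As $a\ge0$, infinitely many windows must start with $\phi_t<1$.

In every window, $\phi_s\le(1+o(1))\max(\phi_t,1)$. Indeed, if $a_t\le1/4$ then $4a_s\le1+o(1)$. Otherwise $a$ and $\|S\|$ both change by a factor $1+o(1)$. It follows that $\limsup\phi_t\le1$. So for all large $t$,
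$$a_t\le1/2\quad\text{or}\quad\|S_t\|\le2\rho.$$

If $r_t\ge3\rho$, the first alternative must hold, because $\|S_t\|=r_t\sqrt{a_t}e^{a_t/2}$. Then (5) is at most $-1/(3t)$. Single increments of $\log r_t$ tend to zero, so $\limsup r_t\le3\rho$. The two alternatives now give
$$\limsup\nu_t\le4\rho,\qquad\limsup\|S_t\|\le4\rho.$$
If $U=0$, every $\rho>0$ is admissible, which proves (a). From now on $U\ne0$.

*Step 2: convergence on average.* By (2),
$$\sum_{t\le T}(f_t(S_t)-f_t(U))\le\|U\|\|\Theta_T\|+\varepsilon=o(T).$$
By (7) and Step 1, the state moves by $o(1)$ within a window. The left side therefore equals $\sum_{t\le T}(F(S_t)-F(U))+o(T)$. The states are bounded and the minimizer is unique, so $T^{-1}\sum_{t\le T}\|S_t-U\|\to0$.

The empirical laws of $(S_t,z_t,g_t)$ are supported on a compact subset of the closed set $\{g\in\partial f(S;z)\}$. Under any weak limit, $S=U$ and $z\sim P$, and hence $g=\nabla f(U;z)$ almost surely. Put $p_t=\langle g_t,S_t/\|S_t\|\rangle^2$, with $p_t=0$ when $S_t=0$. Then $\|g_t\|^2$ and $p_t$ have Cesàro limits $\sigma^2$ and $\sigma_\parallel^2$.

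*Step 3: the radius converges.* Let $\mathcal A$ be the increasing inverse of $a\mapsto\sqrt a\,e^{a/2}$, so that $a_t=\mathcal A(\|S_t\|/r_t)$. The numerator in (5) is $h_t(r_t)$, where
$$h_t(r)=\mathcal A(\|S_t\|/r)(1-p_t)-\|g_t\|^2-1.$$
Each $h_t$ is nonincreasing. For fixed $r$, the sequence $h_t(r)$ is bounded, and by Step 2 it has Cesàro limit
$$h(r)=\mathcal A(\|U\|/r)(1-\sigma_\parallel^2)-\sigma^2-1.$$
This function is strictly decreasing. Its zero $r_*$ satisfies
$$\mathcal A(\|U\|/r_*)=a_*:=\frac{1+\sigma^2}{1-\sigma_\parallel^2}.$$

Fix $r>r_*$, and suppose $r_t\ge r$ for all $s\le t\le n$. Monotonicity and summation by parts give
$$2\log(r_{n+1}/r_s)\le(h(r)+o(1))\log(n/s)+o(1)$$
as $s\to\infty$, uniformly in $n$. Since $h(r)<0$, every excursion above $r$ ends, and late excursions overshoot $r$ by $o(1)$. Thus $\limsup r_t\le r$. The same argument with reversed inequalities applies to $r<r_*$. Hence $r_t\to r_*$, and $\theta_t$ is bounded.

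*Step 4: the last iterate converges.* The function $\Psi(\theta)=r_*e^{\|\theta\|^2/2}-\langle U,\theta\rangle$ is strongly convex, with minimizer $\theta_*=\sqrt{a_*}\,U/\|U\|$. Put $V_t=\nu_t-\langle U,\theta_t\rangle$. Step 3 gives
$$V_t=\Psi(\theta_t)+o(1),\qquad S_t-U=\nabla\Psi(\theta_t)+o(1).$$
The increments of $\sqrt t\,V_t$ are $-\langle g_t,S_t-U\rangle\le f_t(U)-f_t(S_t)$. Since $V_t$ is bounded, summing over a window gives
$$V_{t+m}-V_t\le-\frac m{\sqrt t}\big(F(S_t)-F(U)-o(1)\big).$$

Fix $\delta>0$. If $t$ is large and $V_t\ge\Psi(\theta_*)+\delta$, then $S_t$ is bounded away from $U$. In that case $V$ drops by at least $c_\delta m/\sqrt t$ for some $c_\delta>0$. Within any window $V$ changes by $o(1)$. Hence $\limsup V_t\le\Psi(\theta_*)+\delta$.

As $\delta$ is arbitrary, $\theta_t\to\theta_*$. Therefore $S_t\to U$ and $\nu_t\to\|U\|/\sqrt{a_*}$, which is the step-size law.

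*Step 5: regret.* For $D\ge\|U\|$, any hindsight minimizer $U_T$ in the $D$-ball tends to $U$, because the average loss converges to $F$ uniformly on the ball. By Step 4,
$$\frac{\langle U_T,\Theta_T\rangle-w_T}{\sqrt T}\to\|U\|\Big(\sqrt{a_*}-\frac1{\sqrt{a_*}}\Big),$$
and the same limit holds with $U$ in place of $U_T$. The limit equals the right side of (6), so (2) completes (b).

For (c), put $Z_T=\sum_{t\le T}\|S_t-U\|^2$. Replacing the summands of $\sum\langle g_t,S_t-U\rangle$ or of $\sum(f_t(S_t)-f_t(U))$ by their conditional means changes the sum by $o(Z_T)+O(1)$. This is because the martingale increments are at most $2\|S_t-U\|$. As $S\to U$,
$$\langle\nabla F(S),S-U\rangle=(2+o(1))(F(S)-F(U))\asymp\|S-U\|^2.$$
Hence $Z_T=O(\sqrt T)$, and the first sum is twice the second up to $o(\sqrt T)$. □

### A.3 PROOF OF THEOREM 3.3

*Step 1: averaging.* Write $z_t$ for the chain and $\Pi$ for its transition operator. For a bounded function $h$ with stationary mean zero, the series $\hat h=\sum_{j\ge0}\Pi^jh$ is bounded and $h=\hat h-\Pi\hat h$. For predictable $X_t$, summation by parts gives
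$$\sum_{t\le T}\langle X_t,h(z_t)\rangle=\mathcal M_T+\sum_{t\le T}\langle X_{t+1}-X_t,\Pi\hat h(z_t)\rangle+O(\|X_1\|+\|X_{T+1}\|). \tag{8}$$
Here $\mathcal M_T=\sum_{t\le T}\langle X_t,\hat h(z_t)-\Pi\hat h(z_{t-1})\rangle$ is a martingale, so it is $o(\sum\|X_t\|^2)+O(1)$.

Apply the same decomposition on a window, with constant $X$. Azuma's inequality and Borel–Cantelli, over a countable dense set of continuous test functions, show that $(k_t,v_t)$ is almost surely steady.

Put $\xi_t=v_tk_t^\top$ and $M=\mathbb E\,kk^\top$. Since $Y<1$, $F$ is quadratic near zero, and zero is its unique minimizer. Theorem 3.2(a) gives $S_t\to0$ and $\nu_t\to0$. Clipping is therefore eventually inactive, and $g_t=S_tk_tk_t^\top-\xi_t$ for large $t$. From (1),
$$\|S_{t+1}-S_t\|=o\big(\sqrt{(1+a_t)/t}\big). \tag{9}$$

*Step 2: two balance equations.* Put $\Lambda_T=\sum_{t\le T}(1+a_t)/t$, and write $\approx$ for equality up to $o(\Lambda_T)$. Let $B$ be a symmetric operator on the space of matrices, and put $q_t=\langle\theta_t,B\theta_t\rangle$. Summing by parts as in Lemma 2.1,
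$$q_{T+1}+\sum_{t\le T}\frac{q_t}t\approx\sum_{t\le T}\frac{\langle g_t,Bg_t\rangle+2\langle B\Theta_{t-1},\xi_t\rangle-2\langle B\Theta_{t-1},S_tk_tk_t^\top\rangle}t.$$
We treat the three terms on the right in turn.

1. The first contributes $\operatorname{tr}(B\Sigma)\log T$, by the law of large numbers.
2. For the second, use (8) with $X_t=2B\Theta_{t-1}/t$. Here $\|X_t\|^2=O(a_t/t)$ and $X_{t+1}-X_t=2B(\xi_t+o(1))/t$. The contribution is $2\sum_{j\ge1}\mathbb E\langle B\xi_0,\xi_j\rangle\log T$, which equals $\operatorname{tr}(B(\Omega-\Sigma))\log T$.
3. For the third, use (8) with $X_t=S_t^\top(B\Theta_{t-1})/t$ and $h=kk^\top-M$. By (9) and $S_t\to0$, both $\|X_t\|^2$ and $\|X_{t+1}-X_t\|$ are $o((1+a_t)/t)$. So $k_tk_t^\top$ may be replaced by $M$.

Together these give
$$q_{T+1}+\sum_{t\le T}\frac{q_t+2w_{t-1}\langle B\theta_t,\theta_tM\rangle}t\approx\operatorname{tr}(B\Omega)\log T. \tag{10}$$

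Next, $\langle\theta_t,g_t\rangle^2=\langle\theta_t,\xi_t\rangle^2+o(a_t)$. Apply (8) with $X_t=\theta_t\otimes\theta_t/t$, whose squared norms and increments are summable. Identity (4) becomes
$$2\log w_T\approx a_{T+1}+\sum_{t\le T}\frac{\langle\theta_t,(I-\Sigma)\theta_t\rangle}t-\operatorname{tr}\Sigma\,\log T. \tag{11}$$

For $B=I$ every term on the left of (10) is nonnegative, so $\Lambda_T=O(\log T)$. All errors are thus $o(\log T)$. We may also subtract either equation at horizons $s\le T$, with error $o(\log T)$ uniformly in $s$.

Do this for (10) with $B=I$, taking $s\le T$ to be the last time with $a_s\le\operatorname{tr}\Omega$. Such a time exists because $a_1=0$. The result is $a_{T+1}=o(\log T)$. The boundary terms in (10) and (11) can therefore be dropped.

*Step 3: the wealth is at most $t^{o(1)}$.* Let $\mu>0$ be the least eigenvalue of $M$. Since $\operatorname{tr}\Sigma>0$, we can choose $W\ge\varepsilon$ with $\operatorname{tr}\Omega\le(1+2\mu W)\operatorname{tr}\Sigma$. Let $s\le T$ be the last time with $w_{s-1}\le W$, so that $w_s\le2W$. Equation (10) with $B=I$ gives
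$$\sum_{s<t\le T}a_t/t\le\operatorname{tr}\Sigma\,\log(T/s)+o(\log T).$$
By (11), $\log w_T\le o(\log T)$.

*Step 4: the exponent.* Combine (11) with (10) for $B=I-\Sigma$:
$$\log w_T=\lambda\log T-\sum_{t\le T}\frac{w_{t-1}J_t}t+o(\log T),\qquad J_t=\langle(I-\Sigma)\theta_t,\theta_tM\rangle. \tag{12}$$
We claim $0\le J_t\le a_t$. The upper bound holds because $0\preceq\Sigma\preceq I$ and $0\preceq M\preceq I$. For the lower bound, every matrix $X$ satisfies
$$\langle X,\Sigma X\rangle=\mathbb E(v^\top Xk)^2\le\langle X,XM\rangle.$$
Cauchy–Schwarz for the form $\Sigma$ then gives
$$\langle\Sigma\theta,\theta M\rangle\le\sqrt{\langle\theta,\theta M\rangle\langle\theta,\theta M^3\rangle}\le\langle\theta,\theta M\rangle.$$
So (12) and Step 3 yield $\log w_T\le(\min(\lambda,0)+o(1))\log T$.

Conversely, fix $\delta\in(0,\varepsilon)$ and let $s\le T$ be the last time with $w_{s-1}\ge\delta$. Since $1+x_t>0$ and $x_t\to0$, we have $\log w_s\ge\log\delta-O(1)$. Subtracting (12) at $s$ and $T$,
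$$\log w_T\ge\lambda\log(T/s)-\delta\Lambda_T-o(\log T)\ge\big(\min(\lambda,0)-O(\delta)-o(1)\big)\log T.$$
Letting $\delta\to0$ gives the exponent.

*Step 5: collapse.* If $\lambda<0$, then $\|S_t\|=w_{t-1}\sqrt{a_t/t}\le t^{\lambda-1/2+o(1)}$. Also $\lambda\ge-\frac12\operatorname{tr}\Sigma>-\frac12$. The last claim follows from
$$S_{t+1}/\eta_t=\Theta_t=\sum_{s\le t}\xi_s-\sum_{s\le t}S_sk_sk_s^\top+O(1).\qquad\square$$

### A.4 PROOF OF THEOREM 4.2

Constants may depend on $\kappa$. Put
$$Q_t=(D\|\Theta_t\|-w_t)_+,\qquad e_t=\frac{\|\Theta_t\|^2}{t(t+1)},\qquad L_T=(1+\kappa)\log(T+1)+\log_+\frac{D^2}{\kappa\varepsilon^2}.$$
By (2), it suffices to bound $\sum Q_t^2/t^2$. Note that $Q_t^2/t^2\le D^2(1+1/t)e_t$.

*Step 1: a crude bound.* Let $n\le T$ be the last time with $Q_n>0$. If there is none, we are done. With $y=\kappa\|\Theta_n\|^2/(n+1)$, the inequalities $w_n<D\|\Theta_n\|$ and $\log y\le y-1$ give
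$$2\log\frac{w_n}\varepsilon\le\log\frac{D^2(n+1)}{\kappa\varepsilon^2}+y-1.$$
Insert this into (4) and use $\sum_{t\le n}1/t\le1+\log n$. This yields
$$\sum_{t\le n}\big(\kappa e_t-\psi(x_t)\big)\le L_T.$$

Let $\chi(u)=\sum_{j\ge0}2u^j/(j+2)$. Then $\psi(x)\le\chi(u)x^2$ whenever $|x|\le u<1$. We have $x_1=0$, $|x_{t+1}|\le\kappa\|\Theta_t\|/t$ and $x_{t+1}^2\le\kappa^2e_t$. Therefore
$$\sum_{t\le n}\kappa e_t\Big[1-\kappa\,\chi\big(\kappa\|\Theta_t\|/t\big)\Big]\le L_T. \tag{13}$$
For $\kappa\le9/16$ we have $\kappa\chi(\kappa)=\psi(-\kappa)/\kappa<0.94$, so every bracket exceeds $0.06$. Hence
$$\sum_{t\le n}e_t\le\frac{17L_T}\kappa,\qquad\sum_{t\le T}\frac{Q_t^2}{t^2}\le\frac{34D^2L_T}\kappa. \tag{14}$$

*Step 2: the sharp constant.* Fix $t\le n$ and put $h=\|\Theta_t\|\le t$. At least $h/2$ times $s\le t$ have $\|\Theta_s\|\ge h/2$, so $\sum_{s\le t}e_s\ge h^3/(16t^2)$. By (14),
$$\|\Theta_t\|/t=O\big((L_T/t)^{1/3}\big).$$

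Let $t_0=\min(T,\lceil L_T^4\rceil)$. For $t_0<t\le n$, the bracket in (13) is $1-\kappa-O(1/L_T)$. Drop the earlier terms, which are nonnegative, and control the error by (14):
$$\sum_{t_0<t\le n}(1+1/t)\,e_t\le\frac{L_T}{\kappa(1-\kappa)}+O(1).$$
For the first $t_0$ rounds, apply (14) with horizon $t_0$. They contribute
$$O(D^2L_{t_0})=O\big(D^2(\log\log T+\log_+(D/\varepsilon))\big).$$
Adding the two parts proves the inequality.

At $\kappa=\sqrt2-1$ the leading coefficient is $(1+\sqrt2)^2$. By Minkowski's inequality, restoring the subtracted $\varepsilon$ adds at most $2\varepsilon/\sqrt{\log T}$ to $\bar R_T(D)$. □

### A.5 PROOF OF THEOREM 4.3

Use the scalar losses $f_t(S)=-c_tS$ with $c_t\in\{\pm1\}$. Put $\Theta_t=\sum_{s\le t}c_s$ and $W_t=\sum_{s\le t}c_sS_s$. Then $R_t(D)=D|\Theta_t|-W_t$, and the hypothesis says that $W_t\ge-K\sqrt t$ on every sign sequence.

For Huber regression, take $k_t=1$ and $v_t=(D+1)c_t$. Then $H(S-v_t)\ge H(v_t)-c_tS$, with equality for $|S|\le D$. So Huber regret is at least linear regret, both at radius $0$ and at radius $D$. It therefore suffices to treat linear losses, with constants independent of the learner.

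*Step 1: the stream.* Choose $\kappa\in(0,\sqrt2-1)$ with $A:=1/(1-2\kappa)>C^2$. Put $u_t=\Theta_{t-1}/t$, and draw $c_t$ with conditional mean $\kappa u_t$. Then
$$\mathbb E\Theta_t^2=(1+2\kappa/t)\,\mathbb E\Theta_{t-1}^2+1,$$
so $\mathbb E\Theta_t^2=A(t+1)+O(t^{2\kappa})$.

Moreover, $\Theta_t$ is a sum of the martingale differences $c_s-\kappa u_s$ with weights $\prod_{s<j\le t}(1+\kappa/j)\le(t/s)^\kappa$. The squared weights sum to at most $At$. By Hoeffding's lemma, $\Theta_t/\sqrt t$ is sub-Gaussian with variance proxy $A$.

Write $b_t=\Theta_t^2/t$, with $b_0=0$, and $\Gamma=\sum_{t\ge1}u_t^4$. We have shown
$$\mathbb Eb_t\to A,\qquad\mathbb Ee^{b_t/(4A)}\le\sqrt2,\qquad\mathbb E\Gamma<\infty. \tag{15}$$

*Step 2: no bet grows quickly.* Since $\kappa^2<1-2\kappa$, there is $\gamma<1/2$ with
$$\delta:=\gamma(1-2\kappa)-\kappa^2/2>0.$$
Let $q=\min(\delta/2,1/(2A))$ and $p=q/(1+q)$. Define
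$$\zeta_t=\log(1+\kappa u_tc_t)+\gamma(2u_tc_t-u_t^2).$$
The conditional mean of the logarithm is
$$\sum_{j\ge1}\frac{(\kappa u_t)^{2j}}{2j(2j-1)}\le\frac{\kappa^2u_t^2}2+u_t^4.$$
So $\zeta_t$ has conditional mean at most $-\delta u_t^2+u_t^4$. Its two possible values differ by at most $4|u_t|$. Writing $\mathbb E_t$ for expectation given the past, Hoeffding's lemma gives
$$\mathbb E_te^{q\zeta_t}\le\exp\big(-q\delta u_t^2+qu_t^4+2q^2u_t^2\big)\le e^{qu_t^4}.$$

Let $\beta_t\in[-1,1]$ be any predictable betting fraction. Then
$$\mathbb E_t\frac{1+\beta_tc_t}{1+\kappa u_tc_t}=1,\qquad b_t-b_{t-1}\le2u_tc_t-u_t^2+\frac1t.$$
Hölder's inequality with exponents $1/p$ and $1/(1-p)$ yields
$$\mathbb E_t\Big[(1+\beta_tc_t)^pe^{p\gamma(b_t-b_{t-1})}\Big]\le e^{p\gamma/t}\big(\mathbb E_te^{q\zeta_t}\big)^{1-p}\le e^{p\gamma/t+pu_t^4}.$$
Iterate this from $s$ to $n$, and use $b_n\ge0$, $p\gamma\le1/(4A)$ and (15):
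$$\mathbb E\Big(e^{-\Gamma}\prod_{t=s}^n(1+\beta_tc_t)\Big)^p\le\sqrt2\,(en/s)^{p\gamma}. \tag{16}$$

*Step 3: every learner is a bettor with a credit line.* Put $B_0=0$ and $B_t=K2^{j/2}$ for $2^{j-1}\le t<2^j$. Then $X_t=W_t+B_t\ge0$ for both outcomes of $c_t$, so $|S_t|\le W_{t-1}+B_t$. Hence, for some predictable $\beta_t\in[-1,1]$,
$$X_t=(X_{t-1}+B_t-B_{t-1})(1+\beta_tc_t).$$
Unrolling the recursion,
$$X_n\le\sum_{j\ge1:\,2^{j-1}\le n}K2^{j/2}\prod_{t=2^{j-1}}^n(1+\beta_tc_t).$$
By subadditivity of $x^p$, (16) and $\gamma<1/2$,
$$\mathbb E(e^{-\Gamma}X_n)^p=O\Big(K^p\sum_j2^{jp/2}(n/2^j)^{p\gamma}\Big)=O\big((K\sqrt n)^p\big).$$
Apply Markov's inequality to this bound and to $\Gamma$. For every $\tau>0$ we obtain a number $L$, depending only on $\kappa$ and $\tau$, such that
$$\Pr[W_n>LK\sqrt n]\le\tau\qquad\text{for all }n.$$

*Step 4: regret.* Outside this event, $R_n(D)/(D\sqrt n)\ge\sqrt{b_n}-LK/D$. By (15) and Cauchy–Schwarz,
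$$\frac{\mathbb E\,R_n(D)_+^2}{D^2n}\ge\mathbb Eb_n-O(LK/D)-O(\sqrt\tau).$$
Choose $\tau$ small and then $D_0$ large. For $D\ge D_0K$ and all large $n$, the right side exceeds $(A+C^2)/2$. Averaging with weights $1/n$ gives $\mathbb E\bar R_T(D)^2\ge C^2D^2$ for $T\ge T_0$. Some sign sequence attains at least this expectation.

Finally, suppose $R_t(0)\le\varepsilon$, and take $B_t=\varepsilon$ for all $t\ge1$. Then (16) gives $\mathbb E(e^{-\Gamma}X_n)^p=O(\varepsilon^pn^{p\gamma})$, so $W_n/\sqrt n\to0$ in probability. Step 4 then applies to every $D>0$. □
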